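# SENDER-RECEIVER ALIGNMENT AT VANISHING AVERAGE DEGREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can we tell how closely the sending and receiving roles in a directed network agree when almost every node is isolated? We show that we can, and determine how sparse the network may be. Consider a directed random dot product graph of dimension $d$ whose latent distribution is generic and nonparametric. Its effective shared dimension can be estimated consistently if, and only if, the average degree is of larger order than $n^{-1/(2m)}$, where $m$ is the least integer for which there are at least $d$ rooted oriented trees on at most $m$ vertices. The threshold is therefore $n^{-1/4}$ for $d=2,3$, $n^{-1/6}$ for $4\le d\le 10$ and $n^{-1/8}$ for $11\le d\le 36$. We give an estimator built from tree counts, and prove that at all vanishing degrees above the threshold it is asymptotically normal with the smallest possible variance. The degree-free version of the index, by contrast, cannot be estimated at any polynomially vanishing degree. Finally, we show that reciprocated edges can lower the threshold, and compute by how much.

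## 1 INTRODUCTION

A node in a directed network plays one role as a sender and another as a receiver. Anonymous (2026) measures the agreement between these roles by the *effective shared dimension* $\Psi_F$, the sum of squared cosines of the principal angles between a sending and a receiving subspace. That paper estimates $\Psi_F$ by comparing the left and right singular vectors of the adjacency matrix. The estimate is shown to be consistent at average degree $\omega(\log n)$ and asymptotically normal at average degree $\omega(n^{1/2})$, and $k$ bias corrections are conjectured to lower the second threshold to $n^{1/(2k+2)}$.

The spectral approach first learns the roles of individual nodes and then compares them. Yet $\Psi_F$ is a single number describing the whole population, and it might remain visible long after individual roles have been lost. We ask at what sparsity it disappears.

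The answer is an average degree that *decreases* polynomially in $n$, at which the network is a forest of bounded trees. We attach an integer, its *order*, to each latent distribution (Section 2), and compute the generic order in every dimension (Section 3). We then construct an estimator (Section 4) and prove a lower bound matching it in threshold, rate and constant (Section 5). Lastly, we find the thresholds for the degree-free index (Section 6) and for networks with reciprocity (Section 7).

The closest methodological work is that of Bickel et al. (2011), who fit undirected $K$-block models at bounded degree by counting trees. Their linear independence condition is a version of finite order that uses only paths. Gunderson et al. (2024) recover blockmodels explicitly from stars and bistars. Both methods use trees whose size grows at least linearly in $K$, and neither comes with a lower bound. We use trees with $\Theta(\log d)$ edges and show that smaller ones do not suffice. Our matrices of glued trees are connection matrices (Lovász, 2012), and we factorise them as in the spectral learning of tree automata (Bailly et al., 2010). Asymptotic normality of sparse undirected subgraph counts is proved in general by Chatterjee et al. (2025).

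Our lower bound draws on the branching process and Poisson descriptions of inhomogeneous random graphs (Bollobás et al., 2007; Andreis et al., 2021), and on the devices of matching moments (Lepski et al., 1999) and subgraph counts (Klusowski & Wu, 2018). When all expected degrees are equal, trees are known to be uninformative (see Dan, 2026), and learning requires the degree to exceed a constant (Mossel et al., 2015; Abbe et al., 2020). Such models have infinite order in our terminology. Recent work on related questions tests equality of the subspaces of two networks (Brahma et al., 2026), or estimates a sender-receiver covariance in a probit model (Wang et al., 2026). We know of no earlier result on $\Psi_F$ at vanishing degree.

## 2 TREE DENSITIES AND ORDER

Fix $c_0>0$ and non-empty bounded open sets $\mathcal X,\mathcal Y\subset\mathbb R^d$ with $c_0\le x^\top y\le1$ on $\mathcal Z=\mathcal X\times\mathcal Y$. For $z=(x,y)\sim F$, write $\mu=(\mu_x,\mu_y)=\mathbb E[z]$ and

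$$\Delta=\mathbb E[zz^\top]=\begin{pmatrix}\Delta_x&\Delta_{xy}\\ \Delta_{yx}&\Delta_y\end{pmatrix},\qquad \psi(\Delta)=\operatorname{tr}\big(\Delta_x^{-1}\Delta_{xy}\Delta_y^{-1}\Delta_{yx}\big).$$

Let $\mathcal P$ be the set of distributions with compact support in $\mathcal Z$ and with $\Delta_x,\Delta_y$ invertible. We give $\mathcal P$ the weak topology.

In the directed random dot product graph, $z_1,\dots,z_n$ are i.i.d. from $F\in\mathcal P$. Given these positions, the entries $A_{ij}\sim\mathrm{Bernoulli}(\rho_nx_i^\top y_j)$, $i\ne j$, are independent. The average degree is of order $\delta_n:=n\rho_n$, and $d$ is fixed and known. By Proposition 3 of Anonymous (2026), $\Psi_F=\psi(\Delta)$. The degree-free index $\Psi_F^\circ$ is the same function of the second moments of $x^\circ=x/(x^\top\mu_y)$ and $y^\circ=y/(\mu_x^\top y)$.

Some results require that no principal angle be a right angle:

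**A1.** The matrix $\Delta_{xy}$ is invertible.

**Definition 1** (Estimability). A functional is *estimable near $F$* if some sequence of estimators is consistent for it under every distribution in some neighbourhood of $F$.

By a *tree* we mean a finite tree with a direction on each edge, taken up to isomorphism. A tree $T$ has $|T|$ vertices, $e(T)$ edges, $\operatorname{aut}(T)$ automorphisms, and *density*

$$t(T)=t(T,F)=\mathbb E\prod_{(i\to j)\in T}x_i^\top y_j .$$

For a rooted tree $S$, let $t_S(z)$ be the same expectation with the root held at $z$, and put

$$u_S=\mathbb E[x\,t_S(z)],\qquad v_S=\mathbb E[y\,t_S(z)].$$

Joining a new root to the root of $S$ by an outgoing or incoming edge gives a *branch*, written $\to S$ or $\leftarrow S$, which has $|S|$ edges. Branch densities are linear in the position of the root:

$$t_b(z)=\ell_b^\top z,\qquad \ell_{\to S}=(v_S,0),\quad \ell_{\leftarrow S}=(0,u_S).$$

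Moreover, $t_S$ is the product of $t_b$ over the branches $b$ at the root of $S$.

Write $S\to S'$ for two rooted trees joined by an edge between their roots, and $bb'$ for two branches glued at their roots. Then

$$t(S\to S')=u_S^\top v_{S'},\qquad t(bb')=\ell_b^\top\Delta\,\ell_{b'}.\tag{1}$$

Let $\mathcal T_m$ be the set of rooted trees with at most $m$ vertices, let $\mathcal B_m$ be the set of branches with at most $m$ edges, and let $H_m=\big(t(S\to S')\big)_{S,S'\in\mathcal T_m}$.

**Definition 2** (Order). The *order* $m(F)$ is the least $m$ for which $H_m$ has rank $d$, or equivalently for which $\{\ell_b:b\in\mathcal B_m\}$ spans $\mathbb R^{2d}$. If there is no such $m$, then $m(F)=\infty$.

**Example: Two stochastic co-blockmodels.** In the model of Section 4 of Anonymous (2026), all expected degrees are equal. Every $t_S$ is then constant, and the order is infinite.

For the model simulated in Section 5 of that paper, take $x$ to be a standard basis vector and $y$ a column of the block matrix, and let $\bullet$ denote a single vertex. The vectors $u_\bullet=(0.55,0.45)$ and $u_{\to\bullet}=(0.2255,0.171)$ are linearly independent, as are $v_\bullet=(0.41,0.38)$ and $v_{\leftarrow\bullet}=(0.1955,0.16845)$. The order is therefore $2$.

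## 3 THE ORDER OF A GENERIC DISTRIBUTION

A rooted tree is a multiset of branches, so the numbers $a_j$ of rooted trees on $j$ vertices satisfy $\sum_j a_js^j=s\prod_j(1-s^j)^{-2a_j}$. The numbers $N_m=|\mathcal T_m|$ thus begin $1,3,10,36,143$. Put

$$m_d=\min\{m:N_m\ge d\}.$$

Since $2^{m-1}\le N_m\le 8^m$, this grows like $\log d$. The matrix $H_m$ has only $N_m$ rows, so $m(F)\ge m_d$ for every $F$. Our first result says that, generically, this shortage of trees is the only obstruction. All proofs are in Appendix A.

**Theorem 1.** *The set $\mathcal G$ of distributions that satisfy **A1** and have order $m_d$ is open and dense in $\mathcal P$.*

## 4 ESTIMATING THE EFFECTIVE SHARED DIMENSION FROM TREES

Our estimator solves the two equations in (1) in turn. Let $\hat\rho=\sum_{i\neq j}A_{ij}/(n(n-1))$ and $\hat\delta=n\hat\rho$. Let $\hat t(T)$ be $\hat\rho^{-e(T)}$ times the proportion of injective maps from the vertices of $T$ to $\{1,\dots,n\}$ that send every edge to an edge of the network.

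Fix $m$. First, factorise the best rank-$d$ approximation of $\big(\hat t(S\to S')\big)_{S,S'\in\mathcal T_m}$ as $(\hat u_S^\top\hat v_{S'})$, with $\hat u_S,\hat v_S\in\mathbb R^d$, and form the corresponding vectors $\hat\ell_b$.

Next, call an unordered pair of branches, possibly equal, *long* if both have exactly $m$ edges. Give a long pair the weight $\hat\omega_{bb'}=1/\big(\operatorname{aut}(bb')\hat t(bb')\big)$. Give every other pair from $\mathcal B_m$ the weight

$$\omega=1+\min\big\{\hat\delta^{-1/2},(n\hat\delta^{2m})^{1/2}\big\}.$$

Define

$$\boxed{\ \widehat\Psi_m=\psi(\widehat\Delta),\qquad \widehat\Delta=\operatorname*{arg\,min}_{\Theta=\Theta^\top}\sum_{\{b,b'\}}\hat\omega_{bb'}\big(\hat t(bb')-\hat\ell_b^\top\Theta\,\hat\ell_{b'}\big)^2\ }$$

with $\widehat\Psi_m=0$ if any step is undefined. Changing the factorisation changes $\widehat\Delta$ by a block-diagonal congruence, which does not affect $\psi$.

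To describe the limiting variance, take $m=m(F)<\infty$. Let $\mathcal K$ be the space of symmetric $2d\times2d$ matrices $\Theta$ with $\Theta\ell_b=0$ for all $b\in\mathcal B_{m-1}$. These are the changes in $\Delta$ that shorter branches cannot see, and $\mathcal K\neq\{0\}$ by minimality of $m$. Write $\psi'(\Theta)$ for the derivative of $\psi$ at $\Delta$ in the direction $\Theta$, and put

$$I_F(\Theta)=\sum_{\{b,b'\}\text{ long}}\frac{(\ell_b^\top\Theta\,\ell_{b'})^2}{\operatorname{aut}(bb')\,t(bb')},\qquad \sigma_F^2=\max_{0\ne\Theta\in\mathcal K}\frac{\psi'(\Theta)^2}{I_F(\Theta)}.$$

The form $I_F$ is positive definite on $\mathcal K$, because the vectors $\ell_b$, $b\in\mathcal B_m$, span $\mathbb R^{2d}$.

**Theorem 2.** *Let $m(F)\le m<\infty$, and suppose that $\varepsilon_n:=(n\delta_n^{2m})^{-1/2}\to0$. Then:*

(i) *$\widehat\Psi_m-\Psi_F=O_{\mathbb P}(n^{-1/2}+\varepsilon_n)$.*

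(ii) *If $m=m(F)$ and $\delta_n\to0$, then $\varepsilon_n^{-1}(\widehat\Psi_m-\Psi_{F_n})\to\mathcal N(0,\sigma_F^2)$ under any sequence $F_n\in\mathcal P$ with $\|F_n-F\|_{\rm TV}=O(\varepsilon_n)$.*

(iii) *If $\delta_n\to\infty$, then $n^{1/2}(\widehat\Psi_m-\Psi_F)\to\mathcal N(0,\tau_F^2)$, where $\tau_F^2=\operatorname{Var}\psi'(zz^\top)$.*

Here $O_{\mathbb P}$ means bounded in probability. Part (iii) is a by-product of the proof. It gives, for finite order and any diverging degree, the limit that Anonymous (2026) obtains for the spectral estimator when $\delta_n=\omega(n^{1/2})$.

**Example: Dimension one.** Here $m=1$. Let $X_{\rm path}$, $X_{\rm out}$ and $X_{\rm in}$ count the directed paths, out-stars and in-stars with two edges. Then

$$\widehat\Psi_1=\frac{X_{\rm path}^2}{4X_{\rm out}X_{\rm in}},\qquad \sigma_F^2=\Psi_F^2\Big(\frac4{t(\text{path})}+\frac2{t(\text{out})}+\frac2{t(\text{in})}\Big).$$

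## 5 A MATCHING LOWER BOUND

The next result applies to all estimators, including those that know $\rho_n$.

**Theorem 3.** *Let $F$ satisfy **A1**, and put $m=m(F)$.*

(i) *If $m<\infty$, then $\Psi$ is estimable near $F$ if, and only if, $n\delta_n^{2m}\to\infty$. If $m=\infty$ and $\liminf\delta_n=0$, then $\Psi$ is not estimable near $F$.*

(ii) *If $m<\infty$, $\delta_n\to0$ and $\varepsilon_n\to0$, then $\sigma_F>0$ and, for every $c>0$,*

$$\lim_{L\to\infty}\liminf_{n\to\infty}\ \inf_{\check\Psi}\ \sup_{F'\in\mathcal P:\,\|F'-F\|_{\rm TV}\le L\varepsilon_n}\mathbb P_{F'}\big(|\check\Psi-\Psi_{F'}|>c\,\varepsilon_n\big)=\mathbb P\big(|\mathcal N(0,\sigma_F^2)|>c\big).$$

*This value is attained by $\widehat\Psi_m$.*

To see where the exponent $2m$ comes from, add independent noise to each position in a direction invisible to branches with fewer than $m$ edges. This changes $\Delta$, and hence $\Psi_F$. A tree with at most $2m$ edges detects the noise only if two branches with $m$ edges meet at its centroid. The network contains of order $n\delta_n^{2m}$ such trees, and a Poisson approximation shows that the rest of the network adds negligible information.

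**Corollary 4.** *If $\delta_n=\omega(n^{-1/(2m_d)})$, then $\widehat\Psi_{m_d}$ is consistent throughout the open dense set $\mathcal G$. Otherwise, no estimator of $\Psi$ is consistent on any non-empty open subset of $\mathcal P$.*

Table 1 lists these thresholds. They can also be read as sample sizes. If we observe the subgraph induced by $n$ random members of a population with edge density of order $\rho$, then $n\gg\rho^{-2m_d/(2m_d+1)}$ is generically necessary and sufficient. The results are asymptotic, and $\sigma_F$ can be large when $H_m$ is close to having rank less than $d$.

**Table 1:** Generic thresholds for consistent estimation of $\Psi_F$.

| critical average degree | $d$ (independent edges) | $d$ (with reciprocity, Section 7) |
|---|---|---|
| $n^{-1/2}$ | 1 | 1 |
| $n^{-1/4}$ | 2–3 | 2–4 |
| $n^{-1/6}$ | 4–10 | 5–19 |
| $n^{-1/8}$ | 11–36 | 20–101 |
| $n^{-1/10}$ | 37–143 | 102–596 |

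## 6 THE DEGREE-FREE INDEX

Anonymous (2026) proves the same error bound for $\Psi_F$ and for $\Psi_F^\circ$. At vanishing degree the two separate, because no finite collection of trees determines the latter. We exclude $d=1$, where $\Psi^\circ_F=1$.

**Theorem 5.** *Let $d\ge2$ and $m(F)<\infty$. Then $\Psi^\circ$ is estimable near $F$ if, and only if, $n\delta_n^k\to\infty$ for every $k\geq 1$.*

In particular, $\Psi^\circ$ is not estimable when $\delta_n=n^{-\gamma}$, however small $\gamma>0$ is.

## 7 DOES RECIPROCITY HELP?

With independent edges, only a proportion $O(\rho_n)$ of edges are returned. Anonymous (2026) reports proportions as high as $0.98$ in real networks, and identifies this dependence as a limitation of the spectral bias correction.

To model it, give each node a third position $w$ in a non-empty bounded open set $\mathcal W\subset\mathbb R^d$, where $c_0\le w^\top w'\le x^\top y-c_0$ throughout. Let $F$ now be the distribution of $(x,y,w)$, define $\mathcal P$ accordingly, and take $\rho_n\le1/2$. Given the positions, let the pairs $(A_{ij},A_{ji})$, $i<j$, be independent, with

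$$\mathbb P(A_{ij}=1)=\rho_nx_i^\top y_j,\qquad \mathbb P(A_{ij}=A_{ji}=1)=\rho_nw_i^\top w_j .$$

The edge probabilities and $\Psi_F$ are unchanged, but a constant proportion of edges are now returned.

A *mixed tree* may also have two-way edges. Such an edge counts once in $e(T)$, contributes $w_i^\top w_j$ to $t(T)$, and must be mapped to a reciprocated pair in $\hat t(T)$. Let $\mathcal T_m$ consist of the rooted mixed trees with at most $m$ vertices, and let $\mathcal B_m$ consist of the branches $\to S$ and $\leftarrow S$ for $S\in\mathcal T_m$. Define $H_m$, $m(F)$, $N_m$, $m_d$ and $\widehat\Psi_m$ as before. The exponent $2a_j$ in Section 3 becomes $3a_j$, so that $N_m$ now begins $1,4,19,101,596$.

**Theorem 6.** *With these definitions, Theorem 1, Theorem 2(i) and (iii), Theorem 3(i) and Corollary 4 hold in the reciprocal model.*

Returned edges thus supply additional trees and can make alignment visible in sparser networks. For $d=4$, the generic threshold falls from $n^{-1/6}$ to $n^{-1/4}$. We do not determine the optimal variance in this model.

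## A PROOFS

### A.1 Notation

Let $\tilde t(T)$ be $\hat t(T)$ with $\rho_n$ in place of $\hat\rho$, and let $\mathbb F_n$ be the empirical distribution of the positions. The density $t(T,F)$ is a polynomial in the moments of $F$ of degree at most $e(T)$, so it is weakly continuous. Since its integrand lies in $[0,1]$,

$$|t(T,F)-t(T,F')|\le|T|\,\|F-F'\|_{\rm TV}.$$

Each $\ell_b$ is likewise continuous, and Lipschitz in total variation.

Every tree $T$ has a *centroid*, a vertex at which each branch has at most $|T|/2$ edges. For a long pair, the common root is the only centroid of $bb'$. Distinct long pairs therefore give distinct trees.

### A.2 Proof of Theorem 1

The set $\mathcal G$ is defined by the conditions $\det\Delta_{xy}\ne0$ and $\operatorname{rank}H_{m_d}\ge d$, so it is open. To prove density, choose a set $\mathcal R$ of exactly $d$ rooted trees with $\mathcal T_{m_d-1}\subset\mathcal R\subseteq\mathcal T_{m_d}$. Let $H$ be the corresponding $d\times d$ submatrix of $H_{m_d}$.

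*Step 1: a kernel of unrestricted rank with $\det H\neq0$.* Put $q=2\sum_{S\in\mathcal R}|S|$. For a real $q\times q$ matrix $M$, define densities by giving the vertices independent uniform labels in $\{1,\dots,q\}$ and using $M$ as the kernel. Densities multiply over disjoint unions, so

$$\det H(M)=\sum_\pi\operatorname{sgn}(\pi)\,t(G_\pi,M),\qquad G_\pi=\bigsqcup_{S\in\mathcal R}(S\to\pi S),$$

where $\pi$ ranges over the permutations of $\mathcal R$. Each $G_\pi$ has $q$ vertices, none of them isolated.

Label the vertices of $G_{\rm id}$ by $1,\dots,q$, and consider the monomial $\prod_{(i\to j)\in G_{\rm id}}M_{ij}$. A labelling of $G_\pi$ that produces this monomial maps edges bijectively onto those of $G_{\rm id}$. It is then onto on vertices, so it is an isomorphism. Comparing sums of squared component sizes gives

$$\sum_S(|S|+|\pi S|)^2=\sum_S4|S|^2,$$

which is equivalent to $\sum_S(|S|-|\pi S|)^2=0$. Each component $S\to\pi S$ therefore has an edge splitting it into equal halves. A tree has at most one such edge, so the component determines the ordered pair $(S,\pi S)$. In $G_{\rm id}$ the two halves always agree, and hence $\pi=\mathrm{id}$.

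The monomial thus has a positive coefficient in $\det H(M)$. Fix a matrix $M$ for which $H=H(M)$ is invertible.

*Step 2: reduction to rank $d$.* Let $\phi(i)=(t_S(i))_{S\in\mathcal R}\in\mathbb R^d$, so that $H=q^{-2}\sum_{i,j}\phi(i)M_{ij}\phi(j)^\top$. Define

$$x_i=q^{-1}\sum_jM_{ij}\phi(j),\qquad y_j=H^{-1}q^{-1}\sum_iM_{ij}\phi(i),\qquad M'_{ij}=x_i^\top y_j .$$

Then $q^{-1}\sum_j\phi(j)y_j^\top=I$ and $q^{-1}\sum_i\phi(i)x_i^\top=H$. It follows that

$$\sum_jM'_{ij}\phi(j)=\sum_jM_{ij}\phi(j),\qquad \sum_iM'_{ij}\phi(i)=\sum_iM_{ij}\phi(i).$$

Every branch at the root of a tree in $\mathcal R$ has the form $\to S'$ or $\leftarrow S'$ with $S'\in\mathcal R$. By induction on $|S|$, the functions $t_S$, $S\in\mathcal R$, are the same for $M'$ as for $M$. Hence $H(M')=H$.

*Step 3: density.* For the uniform distribution on $q$ points of $\mathbb R^{2d}$, both $\det H$ and $\det\Delta_{xy}$ are polynomials in the points. The first is non-zero by Step 2, and the second because $q\ge d$. Their product is therefore non-zero somewhere on the open set $\mathcal Z^q$. This gives a distribution $F_1\in\mathcal G$ with both determinants non-zero.

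For any $F\in\mathcal P$, the same product evaluated at $(1-s)F+sF_1$ is a polynomial in $s$ that does not vanish at $s=1$. These mixtures lie in $\mathcal G$ for all small $s>0$. □

### A.3 Proof of Theorem 2

We first control the tree counts.

**Proposition 7.**

(i) *Uniformly in $F$, $\mathbb E\,\tilde t(T)=t(T,F)$ and $\operatorname{Var}\tilde t(T)=O\big(n^{-1}(1+\delta_n^{-e(T)})\big)$.*

(ii) *Suppose that $\delta_n\to0$, $n\delta_n^k\to\infty$ and $F_n\to F$, where $k\geq1$. Under $F_n$, the variables $(n\delta_n^k)^{1/2}(\tilde t(T)-t(T,F_n))$ with $e(T)=k$ converge jointly to independent variables $\zeta_T\sim\mathcal N(0,\operatorname{aut}(T)t(T,F))$.*

(iii) *If $\delta_n\to\infty$, then $\tilde t(T)=t(T,\mathbb F_n)+o_{\mathbb P}(n^{-1/2})$.*

*Proof.* Let $X_T$ be the number of copies of $T$ in the network, not necessarily induced, and put $e=e(T)$. Then

$$\tilde t(T)=\frac{\operatorname{aut}(T)X_T}{n(n-1)\cdots(n-e)\,\rho_n^e},$$

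which has mean $t(T,F)$.

A joint cumulant of $X_{T_1},\dots,X_{T_r}$ is a sum, over tuples of potential copies, of the joint cumulants of their indicators. By independence, only tuples with connected union contribute. A connected union on $j+1$ nodes covers at least $j$ unordered pairs, so each term in its moment-cumulant formula is $O(\rho_n^j)$. All such tuples together contribute $O(n\delta_n^j)$.

(i) For the variance, $j$ ranges from $e$ to $2e$. Dividing by $(n\delta_n^e)^2$ gives the bound.

(ii) Now $j\ge k$, so every joint cumulant is $O(n\delta_n^k)$. After normalisation, those of order at least three tend to zero. In a covariance, pairs with $j>k$ contribute $O(n\delta_n^{k+1})$. Two distinct copies on the same $k+1$ nodes use at least $k+1$ directed edges, so such pairs contribute $O(n\delta_n^k\rho_n)$. Identical copies contribute $(1+o(1))n\delta_n^kt(T,F)/\operatorname{aut}(T)$. The claim follows by the method of moments.

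(iii) Given the positions, two copies are independent unless they share a pair of nodes, which forces $j\le2e-1$. The conditional variance of $\tilde t(T)$ is therefore $O(1/(n\delta_n))$. Its conditional mean is $t(T,\mathbb F_n)+O(1/n)$. □

The next result is deterministic. Given $F_n$, let $\eta_n$ and $\eta_n'$ be the largest values of $|\tilde t(T)-t(T,F_n)|$ over $e(T)=2m$ and over $e(T)<2m$ respectively.

**Proposition 8.** *Suppose that $m(F)\le m$, $F_n\to F$ and $\eta_n+\omega^{1/2}\eta_n'\to0$.*

(i) *For large $n$, $|\widehat\Psi_m-\Psi_{F_n}|\le C(\eta_n+\omega^{1/2}\eta_n')$, where $C$ depends only on $F$ and $m$.*

(ii) *Suppose also that $m=m(F)$, that*

$$\|F_n-F\|_{\rm TV}=O(\varepsilon_n),\qquad\omega\to\infty,\qquad\omega\varepsilon_n^2\to0,\qquad\omega^{1/2}\eta_n'=o(\varepsilon_n),$$

*and that $(\tilde t(T)-t(T,F_n))/\varepsilon_n\to\zeta_T$ whenever $e(T)=2m$. Then $(\widehat\Psi_m-\Psi_{F_n})/\varepsilon_n\to\psi'(\Theta_\zeta)$, where $\Theta_\zeta$ is the unique minimiser over $\mathcal K$ of*

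$$J(\Theta)=\sum_{\{b,b'\}\text{ long}}\frac{(\zeta_{bb'}-\ell_b^\top\Theta\,\ell_{b'})^2}{\operatorname{aut}(bb')\,t(bb')}.$$

*Proof.* We first remove $\hat\rho$. The ratio $\alpha=\hat\rho/\rho_n$ is the value of $\tilde t$ on a single edge, so it tends to $\mu_x^\top\mu_y>0$. Put

$$\tilde u_S=\alpha^{|S|-1/2}\hat u_S,\qquad \tilde v_S=\alpha^{|S|-1/2}\hat v_S,\qquad \tilde\ell_b=\alpha^{e(b)-1/2}\hat\ell_b.$$

Since $\hat t(T)=\alpha^{-e(T)}\tilde t(T)$, the matrix $\alpha\widehat\Delta$ minimises

$$\sum\tilde\omega_{bb'}\big(\tilde t(bb')-\tilde\ell_b^\top\Theta\tilde\ell_{b'}\big)^2,\qquad\tilde\omega_{bb'}=\alpha^{2m-2e(bb')}\hat\omega_{bb'}.$$

These weights equal $1/(\operatorname{aut}(bb')\tilde t(bb'))$ for long pairs, and are of exact order $\omega$ otherwise. Also $\psi(\alpha\widehat\Delta)=\widehat\Psi_m$.

Next we choose the factorisation. Write $H_m(F_n)=U_n^\top V_n$, where $U_n$ and $V_n$ have columns $u_S(F_n)$ and $v_S(F_n)$. They converge to matrices of rank $d$, so they have bounded right inverses $U_n^+$ and $V_n^+$.

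The trees in $H_m$ have at most $2m-1$ edges. The matrix $(\hat t(S\to S'))$ is thus within $O(\eta_n')$ of a diagonal rescaling of $H_m(F_n)$, which has rank $d$. Passing to the best rank-$d$ approximation at most doubles this distance. Hence $\tilde H=(\tilde u_S^\top\tilde v_{S'})$ equals $H_m(F_n)+O(\eta_n')$, and $U_n^{+\top}\tilde HV_n^+=I+O(\eta_n')$. Since $\tilde H$ has rank $d$,

$$\tilde H=\big[\tilde HV_n^+(U_n^{+\top}\tilde HV_n^+)^{-1}\big]\big[U_n^{+\top}\tilde H\big].$$

The two factors are $U_n^\top+O(\eta_n')$ and $V_n+O(\eta_n')$. As $\widehat\Psi_m$ does not depend on the factorisation, we may assume that $\tilde\ell_b=\ell_b(F_n)+O(\eta_n')$.

Put $r_{bb'}=\tilde t(bb')-\tilde\ell_b^\top\Delta(F_n)\tilde\ell_{b'}$. By (1),

$$r_{bb'}=\tilde t(bb')-t(bb',F_n)+O(\eta_n').$$

The matrix $D_n=\alpha\widehat\Delta-\Delta(F_n)$ minimises $J_n(\Theta)=\sum\tilde\omega_{bb'}(r_{bb'}-\tilde\ell_b^\top\Theta\tilde\ell_{b'})^2$. Least squares is an orthogonal projection, so

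$$\sum\tilde\omega_{bb'}(\tilde\ell_b^\top D_n\tilde\ell_{b'})^2\le J_n(0)=O(\eta_n^2+\omega\eta_n'^2).\tag{2}$$

(i) The weights are bounded below and the $\tilde\ell_b$ converge to a spanning set. The left side of (2) is therefore at least a constant times $\|D_n\|^2$. The claim follows because $\psi$ is smooth near $\Delta$.

(ii) By (2), $D_n/\varepsilon_n$ is bounded. Let $\Theta$ be a limit point. Since $\omega\to\infty$, (2) gives $\ell_b^\top\Theta\ell_{b'}=0$ for all $b\in\mathcal B_{m-1}$ and $b'\in\mathcal B_m$. Thus $\Theta\in\mathcal K$.

For $b\in\mathcal B_{m-1}$ we have $\Theta_\zeta\tilde\ell_b=O(\varepsilon_n)$. The pairs that are not long therefore contribute $O(\omega\eta_n'^2/\varepsilon_n^2+\omega\varepsilon_n^2)=o(1)$ to $\varepsilon_n^{-2}J_n(\varepsilon_n\Theta_\zeta)$. Along the chosen subsequence,

$$J(\Theta)\le\liminf\varepsilon_n^{-2}J_n(D_n)\le\lim\varepsilon_n^{-2}J_n(\varepsilon_n\Theta_\zeta)=J(\Theta_\zeta).$$

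Hence $\Theta=\Theta_\zeta$, and a first-order expansion of $\psi$ finishes the proof. □

*Proof of Theorem 2.* We have $\omega=O_{\mathbb P}(1+\delta_n^{-1/2})$. With $F_n=F$, Proposition 7(i) then gives $\eta_n+\omega^{1/2}\eta_n'=O_{\mathbb P}(n^{-1/2}+\varepsilon_n)$. Part (i) follows from Proposition 8(i).

In part (ii), $\eta_n'=O_{\mathbb P}(\varepsilon_n\delta_n^{1/2})$, and $\omega$ has exact order $\min\{\delta_n^{-1/2},\varepsilon_n^{-1}\}$ in probability. By Proposition 7(ii) and Skorokhod's representation theorem, Proposition 8(ii) applies with independent $\zeta_T\sim\mathcal N(0,\operatorname{aut}(T)t(T))$. The minimiser $\Theta_\zeta$ is then a standard Gaussian vector in the Euclidean space $(\mathcal K,I_F)$. So $\psi'(\Theta_\zeta)$ is centred Gaussian, with variance equal to the squared dual norm $\sigma_F^2$.

For part (iii), Propositions 7(iii) and 8(i), with $F_n=\mathbb F_n$, give

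$$\widehat\Psi_m=\psi\Big(n^{-1}\sum_iz_iz_i^\top\Big)+o_{\mathbb P}(n^{-1/2}).$$

The delta method completes the proof. □

### A.4 Proofs of Theorem 3 and Corollary 4

We begin with the perturbation described in Section 5.

**Proposition 9.** *Let $m\ge1$. Let $\xi$ be bounded and independent of $z\sim F$, with mean zero and covariance $\Sigma$, where $\Sigma\ell_b=0$ for all $b\in\mathcal B_{m-1}$. Let $F'$ be the distribution of $z+\xi$. Then $\Delta(F')=\Delta+\Sigma$ and, whenever $e(T)\le2m$,*

$$t(T,F')-t(T,F)=\begin{cases}\ell_b^\top\Sigma\,\ell_{b'}&\text{if }T=bb'\text{ for a long pair},\\0&\text{otherwise.}\end{cases}$$

*Proof.* The first identity is immediate. Note that $\ell_b^\top\xi=0$ almost surely for $b\in\mathcal B_{m-1}$.

We claim that $u_S$ and $v_S$ are unchanged for $|S|\le m$. The branches at the root of $S$ have fewer than $|S|$ edges, so by induction their vectors $\ell_b$ are unchanged. The rooted density under $F'$, evaluated at $z+\xi$, is then $\prod_b\ell_b^\top(z+\xi)=t_S(z)$. The claim follows from $\mathbb E[(z+\xi)t_S(z)]=\mathbb E[z\,t_S(z)]$.

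Now root $T$ at a centroid. Its branches lie in $\mathcal B_m$, so

$$t(T,F')=\mathbb E\prod_b\ell_b^\top(z+\xi).$$

Only branches with exactly $m$ edges involve $\xi$. If there is at most one, the term containing $\xi$ has mean zero. If there are two, they make up all of $T$, and the change is $\ell_b^\top\Sigma\ell_{b'}$. □

Next we replace the network by independent Poisson counts. Suppose that $\delta_n\to0$, and put $\nu=n+n^{2/3}$ and $\delta=\nu\rho_n\sim\delta_n$. Let $\beta(z,z')=x^\top y'$ and $\kappa(z)=\beta(z,\mu)+\beta(\mu,z)\le2$. For every tree $T$, including the single vertex, define

$$p_T(F)=\mathbb E\Big[\prod_{(i\to j)\in T}x_i^\top y_j\prod_{i\in T}e^{-\delta\kappa(z_i)}\Big],\qquad\lambda_T(F)=\frac{\nu\,\delta^{e(T)}p_T(F)}{\operatorname{aut}(T)}.$$

**Proposition 10.** *Form a forest from independent $\mathrm{Poisson}(\lambda_T(F))$ numbers of copies of each tree $T$. Order its vertices uniformly at random and keep the subgraph induced by the first $n$, adding isolated vertices if there are too few. The result is within $o(1)$ of $A$ in total variation, uniformly over $F\in\mathcal P$.*

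*Proof.* We compare two laws on graphs whose nodes carry positions. Take $\delta\le1/4$, let $N$ be the number of nodes, and put $Z=\sum_{i\le N}z_i$.

*The law $P$.* Take $N\sim\mathrm{Poisson}(\nu)$ nodes with i.i.d. positions. For every ordered pair, including $i=j$, place a $\mathrm{Poisson}(\rho_nx_i^\top y_j)$ number of edges from $i$ to $j$. The graph on the first $n$ nodes is within $\mathbb P(N<n)+n^2\rho_n^2+n\rho_n=o(1)$ of $A$.

Ignoring directions, the expected number of cycles, including loops and double edges, is at most $\sum_{k\ge1}(2\delta)^k=O(\delta)$. Also $\mathbb E_P\|Z-\nu\mu\|^2=O(\nu)$. For a forest $G$ on $\{1,\dots,N\}$, the density of $P$ with respect to $F^{\otimes N}$ is

$$e^{-\nu}\frac{\nu^N}{N!}\prod_{(i\to j)\in G}\rho_nx_i^\top y_j\cdot e^{-\rho_n\beta(Z,Z)}.\tag{3}$$

*The law $Q$.* Take the whole forest in the statement. Independently on each component $T$, draw positions with density proportional to the integrand of $p_T$.

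To compute moments under $Q$, consider the following branching process. The root has position drawn from $F$. A particle at $z$ has out-children and in-children with Poisson intensities $\delta\,x^\top y'F(dz')$ and $\delta\,x'^\top y\,F(dz')$. Its mean number of children is $\delta\kappa(z)\le1/2$, so the expected total size is at most $2$.

This process produces the rooted tree $(T,o)$ with probability $\delta^{e(T)}p_T/\operatorname{aut}(T,o)$, with positions distributed as under $Q$. The orbit of $o$ has $\operatorname{aut}(T)/\operatorname{aut}(T,o)$ elements. Consequently, the intensity under $Q$ of components with a distinguished vertex is $\nu$ times the law of the branching process. In particular,

$$\sum_T|T|\lambda_T=\nu,\qquad\sum_T|T|^2\lambda_T\le2\nu,\qquad\mathbb E_QZ=\nu\mu.$$

Since $Z$ is a compound Poisson sum over components, $\mathbb E_Q\|Z-\nu\mu\|^2\le C\sum_T|T|^2\lambda_T=O(\nu)$.

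There are $N!/\prod_T(k_T!\operatorname{aut}(T)^{k_T})$ labelled forests with $k_T$ components of each type $T$. The density of $Q$ is therefore

$$e^{-\sum_T\lambda_T}\frac{\nu^N}{N!}\prod_{(i\to j)\in G}\rho_nx_i^\top y_j\cdot e^{-\delta\sum_i\kappa(z_i)}.\tag{4}$$

*Comparison.* Put $\Xi=\rho_n\beta(Z-\nu\mu,Z-\nu\mu)$. By bilinearity,

$$\rho_n\beta(Z,Z)=\Xi+\delta\sum_i\kappa(z_i)-\nu\delta\beta(\mu,\mu).$$

The ratio of (3) to (4) is thus a constant times $e^{-\Xi}$. Under both laws $\mathbb E|\Xi|=O(\rho_n\nu)=O(\delta)$. Both therefore give probability $1-O(\delta^{1/2})$ to the event that the graph is a forest and $|\Xi|\le\delta^{1/2}$. On that event the ratio varies by a factor of at most $e^{2\sqrt\delta}$. Hence $\|P-Q\|_{\rm TV}=O(\delta^{1/2})$. □

The construction of the graph from the counts does not involve $F$. It therefore suffices to prove lower bounds for randomised estimators based on the counts.

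**Proposition 11.** *Fix $k\geq1$. Let $F,F'\in\mathcal P$ satisfy $\|F-F'\|_{\rm TV}\le s$, and suppose that $t(T,F)=t(T,F')$ whenever $e(T)<k$. Then, uniformly in $F,F'$ as $\delta\to0$:*

(i) $\sum_{e(T)\ne k}\big(\sqrt{\lambda_T(F)}-\sqrt{\lambda_T(F')}\big)^2=O(\nu s^2\delta^{k+1})$.

(ii) *If $e(T)=k$, then $p_T(F)=t(T,F)+O(\delta)$ and*
$$p_T(F')-p_T(F)=t(T,F')-t(T,F)+O(s\delta).$$

*If all tree densities agree, then $\lambda_T(F)=\lambda_T(F')$ for all $T$.*

*Proof.* Multiplying the integrand of $t(T)$ by $\kappa(z_i)$ attaches a pendant edge at $i$, summed over its two directions. Expanding the exponential gives

$$p_T(F)=\sum_{r\ge0}\frac{(-\delta)^r}{r!}\sum_{T'}t(T',F).$$

The inner sum runs over a list of $(2|T|)^r$ trees that does not depend on $F$, each with $e(T)+r$ edges. This proves the last assertion.

For these trees, $|t(T',F)-t(T',F')|\le s(|T|+r)\le s|T|2^r$, and (ii) follows. The difference is zero unless $r\ge j:=\max\{k-e(T),0\}$, so

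$$|p_T(F)-p_T(F')|\le s\,\delta^j|T|e^{4|T|}.$$

Also $p_T(F)\ge c_0^{e(T)}e^{-2|T|}$. Now use $(\sqrt\lambda-\sqrt{\lambda'})^2\le(\lambda-\lambda')^2/\lambda$, together with the fact that there are at most $8^e$ trees with $e$ edges. Those trees contribute at most $\nu s^2C^{e+1}\delta^{e+2j}$ to the sum in (i). For $e\neq k$ we have $e+2j\ge k+1$, and summing over $e$ proves (i). □

**Corollary 12.** *Let $F,F'\in\mathcal P$. Suppose either that their densities agree on all trees with fewer than $k$ edges and $\liminf n\delta_n^k<\infty$, or that all their tree densities agree and $\liminf\delta_n=0$. Then no statistic converges in probability to different constants under $F$ and $F'$.*

*Proof.* Pass to a subsequence attaining the lower limit, along which $\delta_n\to0$. By Proposition 11 with $s=1$, the sum $h_n=\sum_T(\sqrt{\lambda_T(F)}-\sqrt{\lambda_T(F')})^2$ is bounded. The two laws of the Poisson counts have Hellinger affinity $e^{-h_n/2}$, so their total variation distance stays away from $1$. By Proposition 10, the same holds for the two laws of $A$. □

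*Proof of Theorem 3.* (i) If $m<\infty$ and $n\delta_n^{2m}\to\infty$, then Theorem 2(i) gives consistency on the open set $\{F':m(F')\le m\}$.

For the converse, the vectors $\ell_b$ with $e(b)<m$ do not span $\mathbb R^{2d}$, whether $m$ is finite or infinite. Each lies in one of the two coordinate blocks. They are therefore all orthogonal to some non-zero vector $a$ of the form $(a_x,0)$ or $(0,a_y)$. In the first case, **A1** gives

$$\psi'(aa^\top)=-\big\|\Delta_y^{-1/2}\Delta_{yx}\Delta_x^{-1}a_x\big\|^2<0,\tag{5}$$

and the second case is symmetric.

Let $F'$ be the distribution of $z\pm sa$, with an independent fair sign. For small $s>0$, it lies in any given neighbourhood of $F$, and $\Psi_{F'}\neq\Psi_F$ by (5). By Proposition 9, the two distributions have equal densities on all trees with fewer than $2m$ edges. Corollary 12 now applies.

(ii) Since $aa^\top\in\mathcal K$, (5) shows that $\sigma_F>0$. Theorem 2(ii) gives the upper bound.

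For the lower bound, choose $\Theta_*\in\mathcal K$ with $I_F(\Theta_*)=1$ and $\psi'(\Theta_*)=\sigma_F$. Its positive and negative parts $\Theta_\pm$ also lie in $\mathcal K$. For a small fixed $s>0$, adding suitable bounded, centred noise of covariance $s\Theta_\pm$ to $z$ gives distributions $F_\pm\in\mathcal P$.

Fix $\gamma>2c/\sigma_F$ and an integer $K\geq1$. For $\theta\in\{0,\gamma,\dots,K\gamma\}$ and large $n$, set

$$F_{n,\theta}=\Big(1-\frac{K\gamma\varepsilon_n}{s}\Big)F+\frac{\varepsilon_n}{s}\big(\theta F_++(K\gamma-\theta)F_-\big).$$

This is within $L\varepsilon_n$ of $F$ in total variation whenever $L\ge K\gamma/s$. It has the form considered in Proposition 9, with $\Sigma=\varepsilon_n(K\gamma\Theta_-+\theta\Theta_*)$. Hence

$$\Psi_{F_{n,\theta}}=\Psi_{F_{n,0}}+\varepsilon_n\theta\sigma_F+o(\varepsilon_n).$$

For large $n$ and any estimator, the events $E_\theta=\{|\check\Psi-\Psi_{F_{n,\theta}}|\le c\varepsilon_n\}$ are therefore disjoint.

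Apply Proposition 11 to $F_{n,0}$ and $F_{n,\theta}$, with $k=2m$. The sum in part (i) is $O(\delta)$. At a cost of $o(1)$ in total variation, we may thus give the counts with $e(T)\ne2m$ a law that does not depend on $\theta$.

The finitely many remaining counts have means tending to infinity. By Propositions 9 and 11(ii),

$$\frac{\lambda_T(F_{n,\theta})-\lambda_T(F_{n,0})}{\sqrt{\lambda_T(F_{n,0})}}\to\theta g_T,$$

where $g_T=\ell_b^\top\Theta_*\ell_{b'}/\sqrt{\operatorname{aut}(T)t(T)}$ if $T=bb'$ for a long pair, and $g_T=0$ otherwise. Note that $\sum_Tg_T^2=I_F(\Theta_*)=1$.

Expanding the Poisson log-likelihoods and applying the central limit theorem, the likelihood ratios $\Lambda_{n,\theta}$ against $\theta=0$ converge jointly in law to $\exp(\theta G-\theta^2/2)$, where $G\sim\mathcal N(0,1)$. They are uniformly integrable, since they are non-negative and both they and their limits have mean one. Disjointness of the $E_\theta$ then gives, uniformly over estimators,

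$$\sum_\theta\mathbb P_{F_{n,\theta}}(E_\theta)\le\mathbb E\max_\theta\Lambda_{n,\theta}+o(1)\to\int\max_\theta\varphi(u-\theta)\,du=1+K\,\mathbb P(|G|\le\gamma/2),$$

where $\varphi$ is the standard normal density. Some $\theta$ therefore satisfies

$$\mathbb P_{F_{n,\theta}}(E_\theta)\le\frac1{K+1}+\mathbb P(|G|\le\gamma/2)+o(1).$$

Letting $K\to\infty$ and then $\gamma\downarrow2c/\sigma_F$ completes the proof. □

*Proof of Corollary 4.* The first statement is Theorem 2(i). For the second, every non-empty open set is a neighbourhood of some $F\in\mathcal G$ by Theorem 1, so Theorem 3(i) applies. □

### A.5 Proof of Theorem 5

*Necessity.* Suppose that $\liminf n\delta_n^k<\infty$, and let $\mathcal U$ be an open neighbourhood of $F$. Choose closed balls $B\subset\mathcal X$ and $B'\subset\mathcal Y$. Mixing $F$ with a small multiple of the uniform distribution on $B\times B'$ gives some $F_0\in\mathcal U$. Define $x^\circ$ and $y^\circ$ using the means of $F_0$.

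The map $x\mapsto x^\circ$ is homogeneous of degree zero, and it is non-constant on $B$ because $d\ge2$. By Euler's identity, one of its coordinates is not a polynomial on $B$. Let $\phi$ be the residual of that coordinate after projection in $L^2(B)$ onto the polynomials of degree at most $k$. Then $\phi$ is bounded and orthogonal to those polynomials, and $a=\int_B\phi(x)x^\circ\,dx\ne0$. Construct $\chi$ on $B'$ and $a'=\int_{B'}\chi(y)y^\circ\,dy\ne0$ in the same way.

For small $|\theta|$, the formula $dF_\theta=dF_0+\theta\phi(x)\chi(y)\,dx\,dy$ defines a member of $\mathcal U$. It has the same marginals as $F_0$, and the same moments up to degree $k$. Its densities on trees with at most $k$ edges therefore do not depend on $\theta$. However,

$$\Psi^\circ_{F_\theta}=\big\|\Delta_{x^\circ}^{-1/2}(\Delta_{x^\circ y^\circ}+\theta aa'^\top)\Delta_{y^\circ}^{-1/2}\big\|_{\rm Frob}^2,$$

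with the moment matrices taken under $F_0$. This is a quadratic in $\theta$ with positive leading coefficient, so it is not constant. By Corollary 12, no estimator is consistent on $\mathcal U$.

*Sufficiency.* Let $m=m(F)$. Among the distributions on the closure of $\mathcal Z$, choose a compact neighbourhood $\mathcal C$ of $F$ on which $H_m$ has rank $d$. Both $\Psi^\circ$ and the normalised densities $\bar t(T)=t(T)/(\mu_x^\top\mu_y)^{e(T)}$ are continuous on $\mathcal C$.

The normalised densities include all joint moments of the bounded variables $t_b(z)/(\mu_x^\top\mu_y)^{e(b)}$, $b\in\mathcal B_m$, and so determine their joint law. For $S\in\mathcal T_m$, the ratios $t_{\to S}/t_{\to\bullet}$ span the same space as the coordinates of $x^\circ$. Likewise, the ratios $t_{\leftarrow S}/t_{\leftarrow\bullet}$ span the same space as the coordinates of $y^\circ$. The normalised densities therefore determine $\Psi^\circ$ on $\mathcal C$.

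Enumerate the trees as $T_1,T_2,\dots$. Choose $\hat F$ from a countable dense subset of $\mathcal C$ to minimise

$$\sum_j2^{-j}\min\big\{1,|\hat t(T_j)-\bar t(T_j,\hat F)|\big\}$$

to within $1/n$. Under any $F'\in\mathcal C\cap\mathcal P$, Proposition 7(i) gives $\hat t(T_j)\to\bar t(T_j,F')$ in probability for every $j$. Along any subsequence on which these convergences are almost sure, every limit point of $\hat F$ has the normalised densities of $F'$. By compactness and continuity, $\Psi^\circ_{\hat F}\to\Psi^\circ_{F'}$ in probability. □

### A.6 Proof of Theorem 6

Write $z=(x,y,w)$. There is now a third kind of branch, $\leftrightarrow S$, whose density $w^\top\mathbb E[w\,t_S]$ is again linear in $z$. The identities (1) still hold for $S,S'\in\mathcal T_m$ and $b,b'\in\mathcal B_m$, with $\Delta$ the second moment matrix of $(x,y)$. We go through the changes in each proof.

*Generic order.* In Step 1 of Appendix A.2, use a second, symmetric matrix $R$ as the kernel for two-way edges. The monomial of $G_{\rm id}$ again arises only from isomorphisms, so $\det H(M,R)$ is a non-zero polynomial. Positive definite matrices form an open set, so we may take $R$ positive definite and $H$ invertible.

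The vectors $\phi(i)$ then span $\mathbb R^d$, so $\Gamma=q^{-2}\sum_{i,j}\phi(i)R_{ij}\phi(j)^\top$ is positive definite. In Step 2, additionally set

$$w_i=\Gamma^{-1/2}q^{-1}\sum_jR_{ij}\phi(j).$$

This gives $\sum_j(w_i^\top w_j)\phi(j)=\sum_jR_{ij}\phi(j)$, so the induction covers two-way branches as well. Step 3 is unchanged, with points in $\mathcal X\times\mathcal Y\times\mathcal W$.

*Upper bounds.* A copy of a tree uses each unordered pair of nodes at most once, so $\tilde t(T)$ remains unbiased. The proofs of Proposition 7(i) and (iii) use only two further facts. Distinct unordered pairs are conditionally independent, and each pair covered by a union of copies costs a factor of at most $\rho_n$. Both remain true. Proposition 8(i) relies only on (1) and on the positivity and continuity of densities. Theorem 2(i) and (iii) follow.

*The perturbation.* Add the noise $\pm sa$ of Appendix A.4 to $(x,y)$ only. Two-way branch densities are linear in $w$ and so do not involve this noise. The proof of Proposition 9 then shows that all mixed trees with fewer than $2m$ edges keep their densities, while $\Psi$ changes by (5).

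*The Poisson approximation.* Classify each linked pair as strictly one-way, with kernel $x_i^\top y_j-w_i^\top w_j$, or two-way, with kernel $w_i^\top w_j$. Both kernels take values in $[c_0,1]$. Let $t^*(T)$ be the density of a mixed tree computed with these kernels, and use them also in $p_T$. Each $t^*(T)$ is a linear combination of densities $t(T')$ with $e(T')=e(T)$. The perturbation therefore preserves $t^*(T)$ when $e(T)<2m$.

Under $P$ in Proposition 10, place independent Poisson numbers of edges of each kind, giving two-way loops half the usual rate. This changes the law of each pair by $O(\rho_n^2)$. The total edge intensity is $\rho_n\beta(Z,Z)$, where now

$$\beta(z,z')=x^\top y'-\tfrac12w^\top w'.$$

The function $\kappa(z)=\beta(z,\mu)+\beta(\mu,z)\le2$ is the sum of the densities of the three kinds of pendant edge. With three kinds of children in the branching process, the proof of Proposition 10 goes through as written.

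In Proposition 11, replace $t$ by $t^*$. The inner sum has $(3|T|)^r$ terms, and there are at most $12^e$ mixed trees with $e$ edges, so only the constants change. Corollary 12 follows, and with it Theorem 3(i) and Corollary 4. □
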